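# Optimal Reinsurance Under Distortion Risk Measures and State-Dependent Premiums: Hidden Convexity and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies an insurer that minimizes a distortion risk measure with an arbitrary left-continuous distortion. Treaties may be state-dependent and randomized, and the premium is the expectation of a random cost schedule. The least premium is shown to be submodular in the survival function of the retained loss, in every model drawn from a given family of schedules, if and only if the difference of any two schedules crosses each level at most twice. The reinsurance problem is then equivalent to a convex program. For premiums $E[\xi\varphi(f)]$, where $f$ is the ceded loss and $\xi$ is an arbitrary positive price factor, the condition says that $\varphi'$ is log-concave. The same condition governs computation. Fix a rational piecewise polynomial $\varphi$ with $\inf\varphi'>0$, and consider non-randomized treaties on finitely many equally likely scenarios with listed retention levels. The problem is solvable in polynomial time if $\varphi'$ is log-concave, and is NP-hard otherwise.

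**Keywords** Distortion risk measure, double crossing, log-concavity, NP-hardness, optimal reinsurance, submodularity.

## 1 Introduction

An insurer facing a loss $X\ge0$ cedes an amount $f\in[0,X]$, retains $Y=X-f$ and pays a premium $\mu(f)$. We identify a treaty with its retained loss $Y$. The insurer evaluates the total payment $Y+\mu(f)$ by a distortion risk measure

$$\rho_g[Z]=\int_0^\infty g(S_Z(y))\,dy,\qquad S_Z(y)=P(Z>y),\tag{1}$$

where $g$ is increasing and left-continuous, with $g(0)=0$ and $g(1)=1$. Monotonicity is meant in the weak sense throughout. Value-at-risk (VaR) and tail value-at-risk are of this form. Unless $g$ is concave, $\rho_g$ is not convex.

We let the cost of cover vary with the state of the world:

$$\mu(f)=(1+\beta)E[c(Y)].\tag{2}$$

Here $\beta\ge0$ is a loading, and the random function $c(y)$ is the cost of reducing the loss to $y$. The leading case is

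$$c(y)=\xi\,\varphi((X-y)_+),\qquad\text{that is,}\qquad \mu(f)=(1+\beta)E[\xi\varphi(f)].\tag{3}$$

The factor $\xi>0$ may be a market pricing kernel [2], or the likelihood ratio between the reinsurer's and the insurer's beliefs. The expected value principle has $\xi\equiv1$ and $\varphi(z)=z$.

Earlier results can be grouped by the treaties they admit. In the family $\mathcal H$, where $f$ and $Y$ both increase with $X$, general distortions were treated in [3, 4], and differing beliefs in [5]. In the family $\mathcal L$, only $Y$ must increase with $X$. There, under the expected value principle, [6] treated VaR, and Zheng, Cui and Yang [1] treated all piecewise convex or concave distortions.

Less is known when no monotonicity is imposed and prices vary with the state. With a linear price, VaR leads to quantile hedging [7]. Schied [8] treated convex law-invariant risk measures when the upper bound $X$ is constant. His method, like the quantile formulation [9], relies on a single ordering of the states along which the solution increases. A general pair $(X,\xi)$ supplies no such ordering, because the insurer wants to retain most where $\xi$ is large but can retain much only where $X$ is large. Nutz and Wang [10] solved a transport problem with a conflict of this kind when both marginal laws are prescribed. Acciaio, Albrecher and García Flores [11] cast reinsurance as an iterated transport problem and obtained conditions on the support of optimal treaties.

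This paper considers, for arbitrary $g$, the problem

$$\min_{0\le Y\le X}\big\{\rho_g[Y]+(1+\beta)E[c(Y)]\big\}.\tag{4}$$

The solution in [1] rests on the additivity of the objective over layers. We show that additivity survives as submodularity exactly when the cost schedules are *double crossing*. In that case (4) is equivalent to a convex program. For the finite version of (3) with a piecewise polynomial cost, specified in Section 2.2, every failure of double crossing makes the problem NP-hard.

The characterization and the hardness theorem are, to our knowledge, new. Once submodularity is available, the convex extension [12, 13], the comparative statics argument [14] and the minimization algorithm [15] are standard. Our crossing condition is related to the subtwist condition, used in [16] to prove uniqueness of transport plans, and its name comes from signaling theory [17]. Submodularity of network flow values goes back to [18]. The odd–even splitting in Lemma 3.1 is the sorting operation that appears in [19].

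Section 2 states the results, Section 3 proves them, and Section 4 concludes. Three technical lemmas are proved in the appendix.

## 2 The Main Results

### 2.1 Preparation Work

A *schedule* is a continuous decreasing function $[0,\infty)\to[0,\infty)$ that vanishes for large arguments. A *model* consists of a loss $X$ and a random schedule $c$ with $c(X)=0$ and $E[c(0)]<\infty$. The probability space is assumed to carry a uniform random variable independent of $(X,c)$. Every random variable $Y\in[0,X]$ is an admissible treaty.

Let $\mathcal S$ be the set of survival functions $S\le S_X$ of non-negative random variables. It is compact for weak convergence. It is also closed under the pointwise minimum $\wedge$ and maximum $\vee$. For $S\in\mathcal S$ put

$$R(S)=\int_0^\infty g(S(y))\,dy,\qquad \Pi(S)=\inf\{E[c(Y)]:Y\ge0,\ S_Y=S\},$$

and let $J=R+(1+\beta)\Pi$. Since $c(Y\wedge X)=c(Y)$, the number $\Pi(S)$ is the least unloaded premium that keeps the survival function of the retained loss at or below $S$.

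**Lemma 2.1** *The infimum defining $\Pi(S)$ is attained, and $\Pi$ is bounded and weakly continuous in $S$. For fixed $S$, it is $1$-Lipschitz in the law of $c$ for the Wasserstein distance $W_1$ based on the supremum norm.*

The proof is in the appendix. The following reduction is of the type used in [11].

**Proposition 2.2** *Problem (4) has a solution, and its value is $\min_{\mathcal S}J$. If $S$ minimizes $J$ and $Y$ attains $\Pi(S)$, then $Y\wedge X$ is an optimal treaty. If $Y$ is an optimal treaty, then $S_Y$ minimizes $J$.*

*Proof* The function $g$ is lower semicontinuous, and by Fatou's lemma so is $R$. Hence $J$ attains its minimum, which is at most $J(0)<\infty$. Every treaty $Y$ costs at least $J(S_Y)$. If $Y$ attains $\Pi(S)$, then the treaty $Y\wedge X$ costs at most $J(S)$. The assertions follow. ∎

**Definition** A family $\mathcal C$ of schedules is *double crossing* if there are no $c,\tilde c\in\mathcal C$, constant $k$ and points $y_1<y_2<y_3<y_4$ such that the four numbers $c(y_i)-\tilde c(y_i)-k$ are non-zero and alternate in sign.

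It is enough that each difference $c-\tilde c$ changes its direction of monotonicity at most once.

In (3), we assume that $\varphi(z)=\int_0^z\varphi'(t)\,dt$, where $\varphi'$ is positive and right-continuous with finitely many discontinuities. Write

$$\mathcal C_\varphi=\{y\mapsto\xi\varphi((x-y)_+):\ x\ge0,\ \xi>0\}.$$

**Lemma 2.3** *The family $\mathcal C_\varphi$ is double crossing if and only if $\varphi'$ is log-concave on $[0,\infty)$.*

The proof is in the appendix. Linear, quadratic and exponential costs are therefore covered, whatever the dependence between $X$ and $\xi$.

**Example 2.4** (Two lines) Let $X=X_1+X_2$, where cover on the two lines has constant unit prices $0<b_1<b_2$. The cheaper line is ceded first, so

$$c(y)=b_1(X-y)_++(b_2-b_1)(X_2-y)_+ .$$

Compare two states. If $X$ and $X_2$ rank them in the same way, the difference of their schedules is monotone. Otherwise we may assume $X_2<\tilde X_2\le\tilde X<X$. Then $c-\tilde c$ increases on $[X_2,\tilde X_2]$, decreases on $[\tilde X,X]$ and is flat elsewhere. These schedules are thus double crossing for every joint law of $(X_1,X_2)$.

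We next define the convex program. Let $\mathcal P$ be the convex set of lower semicontinuous functions $p:[0,\infty)\times[0,1)\to[0,1]$ that decrease in each variable and satisfy $p(y,u)=0$ for $u\ge S_X(y)$.

Each $S\in\mathcal S$ gives an element $p_S(y,u)=\boldsymbol I_{\{u<S(y)\}}$ of $\mathcal P$. Conversely, for $p\in\mathcal P$ and $0\le t<1$, there is a unique $S^p_t\in\mathcal S$ with

$$\{p>t\}=\{(y,u):u<S_t^p(y)\}.$$

Let $dg$ be the measure on $[0,1)$ with $dg([0,u))=g(u)$, and define

$$\widehat\Pi(p)=\int_0^1\Pi(S^p_t)\,dt,\qquad \widehat J(p)=\iint p(y,u)\,dy\,dg(u)+(1+\beta)\widehat\Pi(p).\tag{5}$$

The distortion enters (5) only through a linear term.

### 2.2 The Solution of the Reinsurance Optimization Problem (4)

**Theorem 2.5** *For a family $\mathcal C$ of schedules, the following are equivalent.*

(i) *$\mathcal C$ is double crossing.*

(ii) *In every model whose schedules lie in $\mathcal C$,*

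$$\Pi(S\wedge S')+\Pi(S\vee S')\le\Pi(S)+\Pi(S'),\qquad S,S'\in\mathcal S.\tag{6}$$

(iii) *In every such model, $\widehat\Pi$ is convex on $\mathcal P$.*

**Theorem 2.6** *Suppose that the schedules of the model lie in a double crossing family, and let $g$ be any left-continuous distortion.*

1) *The functional $\widehat J$ is convex, and $\min_{\mathcal P}\widehat J$ is the value of (4). If $p$ minimizes $\widehat J$, then every $S_t^p$ minimizes $J$, and hence gives an optimal treaty by Proposition 2.2.*

2) *The minimizers of $J$ are closed under $\wedge$ and $\vee$. If $J(S)\le J(S')$ for all $S'\in\mathcal S$ with $S'\le S$ or $S'\ge S$, then $S$ is a global minimizer.*

3) *Let $g$ be strictly increasing. If $Y$ and $Y'$ are optimal for loadings $\beta<\beta'$, then $S_Y\le S_{Y'}$. For all but countably many $\beta$, all optimal treaties have the same distribution.*

We now turn to computation. Fix a continuous piecewise polynomial $\varphi$ with finitely many pieces, rational knots and coefficients, $\varphi(0)=0$ and $\inf\varphi'>0$. An instance of the problem $\mathrm{Opt}(\varphi)$ lists the following rational data:

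- $n$ equally likely scenarios $(X_i,\xi_i)$, with the loading absorbed into $\xi_i$;
- the values $g(k/n)$, $0\le k\le n$, of a distortion;
- a finite set $\Gamma\subset[0,\infty)$ of retention levels that contains $0$ and every $X_i$.

The task is to minimize

$$\rho_g[Y]+\frac1n\sum_{i=1}^n\xi_i\varphi(X_i-Y_i)\qquad\text{over } Y_i\in\Gamma\cap[0,X_i].\tag{7}$$

**Theorem 2.7** *Let $\varphi$ be as above. If $\varphi'$ is log-concave, then $\mathrm{Opt}(\varphi)$ can be solved exactly in polynomial time. Otherwise $\mathrm{Opt}(\varphi)$ is NP-hard.*

If the gaps in $\Gamma$ are at most $\varepsilon$, rounding upward shows that the restriction to $\Gamma$ costs at most $\varepsilon$. For $\varphi(z)=z$, the choice $\Gamma=\{0,X_1,\dots,X_n\}$ costs nothing. Indeed, for a fixed ordering of the $Y_i$, the problem is a linear program whose vertices have their coordinates in this set.

**Remark 2.8** In the setting of [1] we have $\xi\equiv1$, $\varphi(z)=z$ and $E[X]<\infty$. The comonotonic coupling gives $\Pi(S)=\int_0^\infty(S_X-S)\,dy$, so (6) is an equality. The smallest minimizer of $g(u)-(1+\beta)u$ on $[0,s]$ increases with $s$. Hence $J$ can be minimized pointwise, and the value of (4) is

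$$(1+\beta)E[X]-\int_0^\infty\max_{0\le u\le S_X(y)}\{(1+\beta)u-g(u)\}\,dy .$$

For continuous $X$, this is the value found in [1, Theorem 2.8].

**Example 2.9** (Moment loadings) Let $\theta>0$ be rational. The premium $E[\xi(f+\theta f^2)]$ gives a polynomial-time problem, because $1+2\theta z$ is log-concave. The premium $E[\xi(f+\theta f^3)]$ gives an NP-hard problem, because $1+3\theta z^2$ is not. Every non-linear piecewise linear $\varphi$ admitted in Theorem 2.7 also gives an NP-hard problem.

**Example 2.10** (Policy limit) The linear premium $E[\xi f]$ gives a polynomial-time problem. Adding the constraint $f\le1$ makes it NP-hard, as shown at the end of Section 3.

## 3 Proofs

We begin with finitely many states. Let $c_1,\dots,c_n$ belong to a double crossing family. For an *ordered* vector $y=(y_1\le\dots\le y_n)$, put

$$\pi(y)=\min_\sigma\sum_{i=1}^nc_i(y_{\sigma(i)}),$$

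where $\sigma$ runs over all permutations.

**Lemma 3.1** *Let $w_1\le\dots\le w_{2n}$ be the entries of two ordered vectors $y$ and $y'$, merged into one list. Then*

$$\pi(w_1,w_3,\dots,w_{2n-1})+\pi(w_2,w_4,\dots,w_{2n})\le\pi(y)+\pi(y').$$

*Proof* Place the labels $1,\dots,2n$ in order on a circle. A *pairing* gives each state $i$ two labels $p,r$, at cost $c_i(w_p)+c_i(w_r)$, and uses every label once. We draw the two labels as a chord. Optimal assignments for $y$ and $y'$ give a pairing of cost $\pi(y)+\pi(y')$. Among the pairings of least cost, choose one with least total chord length.

Suppose two chords cross. Then there are labels $p<q<r<s$ such that some state $i$ holds $p,r$ and some state $j$ holds $q,s$. Put $d=c_i-c_j$. Exchanging a label of $i$ with a label of $j$ cannot lower the cost, so

$$\max\{d(w_p),d(w_r)\}\le\min\{d(w_q),d(w_s)\}.$$

Strict inequality would force $w_p<w_q<w_r<w_s$ and violate double crossing. Hence equality holds, and one of the exchanges leaves the cost unchanged. That exchange replaces the diagonals of a convex quadrilateral by two opposite sides, whose total length is strictly smaller. This contradicts the choice of the pairing.

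So no chords cross. The labels strictly between the ends of a chord are then paired among themselves, and the two ends have opposite parity. The pairing therefore splits into an assignment of the odd labels and an assignment of the even labels. ∎

**Lemma 3.2** *For ordered vectors $y$ and $y'$,*

$$\pi(y\wedge y')+\pi(y\vee y')\le\pi(y)+\pi(y').$$

*Proof* Put $v=y\wedge y'$ and $V=y\vee y'$. Suppose first that $y$ and $y'$ each differ from $v$ in one coordinate. Since both are ordered, $v_k\le V_k\le v_{k+1}$ for all $k<n$. Thus $v$ and $V$ are the odd and even parts of the merged list, and Lemma 3.1 applies.

In general, pass from $v$ to $y$ by raising one coordinate at a time, in decreasing order of the index. This gives ordered vectors $v=y^0,\dots,y^r=y$. Define $v=y'^0,\dots,y'^s=y'$ in the same way. The two chains change disjoint sets of coordinates, and every $z^{i,j}=y^i\vee y'^j$ is ordered. By the first case,

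$$\pi(z^{i,j})+\pi(z^{i+1,j+1})\le\pi(z^{i+1,j})+\pi(z^{i,j+1}).$$

Summing over $i<r$ and $j<s$ proves the lemma. ∎

**Proof of Theorem 2.5** 1) *(i) implies (ii).* Almost surely, the empirical laws of independent copies $c_1,c_2,\dots$ of $c$ converge weakly to the law of $c$, and their first moments converge. They therefore converge in $W_1$ [20, Theorem 6.9]. Fix such a sequence in $\mathcal C$.

Let $y$ and $y'$ be the vectors of left quantiles of $S$ and $S'$ at the levels $k/(n+1)$, $1\le k\le n$. The corresponding vectors for $S\wedge S'$ and $S\vee S'$ are $y\wedge y'$ and $y\vee y'$. By Birkhoff's theorem, $\pi(y)/n$ is the value of $\Pi$ for the uniform laws on $c_1,\dots,c_n$ and on $y_1,\dots,y_n$. By Lemma 2.1 it tends to $\Pi(S)$, and likewise for the other three vectors. Lemma 3.2 now gives (6).

2) *(ii) implies (i).* Suppose that $c,\tilde c$ and $y_1<\dots<y_4$ violate double crossing. Take the model in which $c$ and $\tilde c$ each have probability $1/2$. Let the losses be their smallest zeros, say $x\le\tilde x$.

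The function $d=c-\tilde c$ is monotone on $[x,\infty)$ and zero on $[\tilde x,\infty)$. Hence $y_2<x$ and $y_3<\tilde x$, and we may replace $y_4$ by $y_4\wedge\tilde x$. Let $S_{ij}$ be the survival function of the uniform law on $\{y_i,y_j\}$. Then $S_{14}$ and $S_{23}$ belong to $\mathcal S$, with minimum $S_{13}$ and maximum $S_{24}$. Writing $d_i=d(y_i)$, we have

$$2\Pi(S_{ij})=\tilde c(y_i)+\tilde c(y_j)+d_i\wedge d_j .$$

Either $d_1,d_3$ are both smaller than $d_2,d_4$, or the reverse holds. In both cases

$$(d_1\wedge d_3)+(d_2\wedge d_4)>(d_1\wedge d_4)+(d_2\wedge d_3),$$

so (6) fails.

3) *(iii) implies (ii).* This follows from the identity

$$2\widehat\Pi\big((p_S+p_{S'})/2\big)=\Pi(S\vee S')+\Pi(S\wedge S').$$

4) *(ii) implies (iii).* We first check that $\widehat\Pi$ is continuous under uniform convergence. If $\|q-p\|_\infty\le\eta$, then $S^p_{t+\eta}\le S^q_t\le S^p_{t-\eta}$ for $\eta\le t<1-\eta$. The monotone function $t\mapsto\int S_t^p(y)e^{-y}dy$ has at most countably many discontinuities. At every other $t\in(0,1)$, it follows that $S^q_t\to S^p_t$ weakly as $q\to p$. Lemma 2.1 and bounded convergence give the continuity.

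Next take any $S_1,\dots,S_k\in\mathcal S$. Apply the exchange $(S,S')\mapsto(S\vee S',S\wedge S')$ to neighbouring entries, in the fixed order used by bubble sort. This arranges the list in pointwise decreasing order. Each exchange preserves $\sum_ip_{S_i}$ and, by (6), does not increase $\sum_i\Pi(S_i)$. Therefore

$$\widehat\Pi\Big(\frac1k\sum_ip_{S_i}\Big)\le\frac1k\sum_i\Pi(S_i),\tag{8}$$

with equality if the list is already decreasing.

For $p\in\mathcal P$ put $p_k=\frac1k\sum_{i=0}^{k-1}\boldsymbol I_{\{p>i/k\}}$, so that $\|p_k-p\|_\infty\le1/k$. For $p,q\in\mathcal P$, inequality (8) gives

$$2\widehat\Pi((p_k+q_k)/2)\le\widehat\Pi(p_k)+\widehat\Pi(q_k).$$

Letting $k\to\infty$ gives midpoint convexity, and continuity then gives convexity. ∎

**Proof of Theorem 2.6** 1) Convexity follows from Theorem 2.5. By Tonelli's theorem,

$$\widehat J(p)=\int_0^1J(S^p_t)\,dt\ge\min J,$$

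and $\widehat J(p_S)=J(S)$. So the two minima agree. If $p$ is a minimizer, then $S_t^p$ minimizes $J$ for almost every $t$. Since $S^p_s\uparrow S_t^p$ as $s\downarrow t$, lower semicontinuity extends this to every $t\in[0,1)$.

2) We have $R(S\wedge S')+R(S\vee S')=R(S)+R(S')$, so $J$ also satisfies (6). This proves the first assertion. If $S$ is as in the second assertion, then $J(S)\le J(0)<\infty$. For a minimizer $S^*$,

$$2J(S)\le J(S\wedge S^*)+J(S\vee S^*)\le J(S)+J(S^*),$$

so $S$ is a minimizer.

3) Let $S$ and $S'$ be minimizers for $\beta<\beta'$, and put

$$\Delta=R(S)-R(S\wedge S')=R(S\vee S')-R(S')\in[0,\infty).$$

The optimality of $S$, inequality (6) and the optimality of $S'$ give, in turn,

$$\frac{\Delta}{1+\beta}\le\Pi(S\wedge S')-\Pi(S)\le\Pi(S')-\Pi(S\vee S')\le\frac{\Delta}{1+\beta'}.$$

Hence $\Delta=0$. Since $g$ is strictly increasing and survival functions are right-continuous, $S\le S'$.

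If one loading has two different minimizers $S_1$ and $S_2$, then the open interval $(R(S_1\wedge S_2),R(S_1\vee S_2))$ is non-empty. By the monotonicity just proved, intervals arising from different loadings are disjoint. So there are at most countably many such loadings. ∎

The hardness proof needs two more lemmas. The first encodes vertex cover by moving sums of a binary sequence. The second uses the failure of log-concavity to produce scenarios with exactly two best retentions.

**Lemma 3.3** *Let a graph have $m$ vertices and $r$ edges. Let $K\le m\le M$ and $L=(r+1)M$. For $z\in\{0,1\}^{\{0,\dots,L-1\}}$ write $s_i(z)=z_{i-M+1}+\dots+z_i$. One can construct sets $A_i\subseteq\{0,\dots,M\}$, $M-1\le i<L$, in time polynomial in $L$, such that some $z$ satisfies $s_i(z)\in A_i$ for all these $i$ if and only if the graph has a vertex cover of size at most $K$.*

*Proof* Add isolated vertices so that there are $M$ vertices. The question becomes whether there is a cover of size exactly $K$. Cut sequences of length $L$ into rows $0,\dots,r$ of length $M$. Let $b$ be the sequence whose row $0$ is zero and whose row $k$ is the indicator of the $k$th edge. Let the sets $A_i$ express the conditions

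$$s_{M-1}(z)=K,\qquad s_i(z)\equiv K+s_i(b)\pmod 2,\qquad s_{kM+M-1}(z)\le K\quad(1\le k\le r).$$

We have $s_i(z)-s_{i-1}(z)=z_i-z_{i-M}$. So the first two conditions hold exactly when row $0$ of $z$ indicates a set $V$ of $K$ vertices and $z+b$ is $M$-periodic modulo $2$. Row $k$ then has sum $K+2-2j$, where $j$ is the number of ends of the $k$th edge that lie in $V$. The third condition therefore says that $V$ is a cover. ∎

**Lemma 3.4** *Let $\varphi$ be as in Theorem 2.7, with $\varphi'$ not log-concave. Given positive integers $m$ and $r$, one can find, in time polynomial in $m+r$, positive rationals $\varepsilon,\kappa,A$ and polynomially bounded integers $a\ge0$ and $M\ge m$ such that*

$$w(j)=\varphi(j\varepsilon)-A\sum_{i=0}^{j-1}\kappa^i$$

*attains its minimum over the integers $0\le j\le a+(r+2)M$ exactly at $j=a$ and $j=a+M$.*

The proof is in the appendix.

**Proof of Theorem 2.7** 1) Let $\varphi'$ be log-concave, and put $c_i(y)=\xi_i\varphi((X_i-y)_+)$. As in Proposition 2.2, it suffices to minimize

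$$\sum_{k=1}^n\Big[g\Big(\frac{n-k+1}n\Big)-g\Big(\frac{n-k}n\Big)\Big]y_k+\frac{\pi(y)}n\tag{9}$$

over ordered $y\in\Gamma^n$, and then to truncate an optimal assignment at the losses $X_i$.

Represent $y$ by the set $\{(k,\gamma):\gamma\in\Gamma,\ 0<\gamma\le y_k\}$. The operations $\wedge$ and $\vee$ become intersection and union. The smallest such set is empty, and the smallest one containing $(k,\gamma)$ is $\{(k',\gamma'):k'\ge k,\ 0<\gamma'\le\gamma\}$. By Lemmas 2.3 and 3.2, the function (9) is submodular. Each of its values is computed by solving one assignment problem.

A submodular function on a family closed under union and intersection, with these smallest sets given, can be minimized in polynomial time using polynomially many evaluations [15, Section 6]. This proves the first assertion.

2) Suppose $\varphi'$ is not log-concave. We reduce from vertex cover, which is NP-complete [21]. Given a graph and $K$, take $\varepsilon,\kappa,A,a,M$ from Lemma 3.4, and then $L$ and the $A_i$ from Lemma 3.3. Put

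$$h=L+M+a,\qquad n=(L+1)h+L,\qquad\Gamma=\{0,\varepsilon,\dots,h\varepsilon\}.$$

For $0\le i<h$ let $q_i=\kappa^{-i}$ and $o_i=(L+1)(h-i)$. Let $B_i=(L-1-i)+A_i$ if $M-1\le i<L$, and let $B_i=\{0,\dots,L\}$ otherwise.

(a) *The distortion.* Put $\theta=\min_i q_i$ and $C=(L+1)\max_i q_i$. Define $G(k)=0$ for $0\le k\le L$, and

$$G(o_i+k)=C(h-i)+q_ik+\theta\boldsymbol I_{\{k\notin B_i\}},\qquad 0\le i<h,\quad 0\le k\le L .$$

The blocks $\{o_i,\dots,o_i+L\}$ partition $\{L+1,\dots,n\}$. The choice of $\theta$ makes $G$ increasing within each block, and the choice of $C$ makes it increasing between blocks. Set $g(k/n)=G(k)/G(n)$.

(b) *The scenarios.* We give each scenario a weight $\eta$ and set $\xi=n\varepsilon\eta/G(n)$.

- For $0\le l<L$ there is one *free* scenario. Its loss is $x_l\varepsilon$ with $x_l=l+M+a$, and its weight is $\eta_l=\kappa^{1-x_l}/A$.
- For each of the losses $\varepsilon,2\varepsilon,\dots,h\varepsilon$ there are $L+1$ *fixed* scenarios, each with weight $(hG(n)+1)/\varphi(\varepsilon)$.

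All these data have polynomial size. Let $N_i$ be the number of scenarios whose retention exceeds $i\varepsilon$. After multiplication by $G(n)/\varepsilon$, the objective (7) becomes

$$\sum_{i=0}^{h-1}G(N_i)+\sum_{\text{scenarios}}\eta\,\varphi(X-Y).\tag{10}$$

(c) *The minimum.* The first sum in (10) lies in $[0,hG(n)]$. So an optimal treaty cedes nothing in a fixed scenario, and we consider only such treaties.

Let $y_l\varepsilon$ be the retention in free scenario $l$, and let $k_i=\#\{l:y_l>i\}$. Then $N_i=o_i+k_i$. With $\Phi(y)=\sum_{i<y}q_i$, we have

$$\sum_iq_ik_i=\sum_l\Phi(y_l),\qquad \Phi(y_l)+\eta_l\varphi((x_l-y_l)\varepsilon)=\Phi(x_l)+\eta_lw(x_l-y_l).$$

Hence (10) equals

$$V_0+\sum_l\eta_l\,[w(x_l-y_l)-w(a)]+\theta\,\#\{i:k_i\notin B_i\},\tag{11}$$

where $V_0=C\sum_i(h-i)+\sum_l[\Phi(x_l)+\eta_lw(a)]$ does not depend on the treaty.

Since $x_l<a+(r+2)M$, Lemma 3.4 shows that (11) is at least $V_0$. Equality holds exactly when $y_l=l+Mz_l$ for some binary sequence $z$, and $k_i\in B_i$ for all $i$. For retentions of this form,

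$$k_i=(L-1-i)+s_i(z),\qquad M-1\le i<L.$$

By Lemma 3.3, the minimum equals $V_0$ if and only if the graph has a vertex cover of size at most $K$. ∎

For Example 2.10, take $\varepsilon=1/m$, $a=0$, $M=m$, $\kappa=2$ and $A=1/(2^m-1)$. The limit $f\le1$ restricts the argument of $w$ to $0\le j\le m$. On this range $w$ is strictly concave and vanishes at both ends. Steps (a)–(c) therefore apply unchanged.

## 4 Conclusions

With state-dependent premiums, the reinsurance problem in general no longer splits into layers. Double crossing is the exact condition under which the least premium remains submodular. It yields an equivalent convex program for every left-continuous distortion. For strictly increasing distortions, it also makes the optimal retained loss stochastically increasing in the loading.

For the premiums $E[\xi\varphi(f)]$ of Theorem 2.7, log-concavity of the marginal cost separates the polynomial-time cases from the NP-hard ones. The hardness proof uses non-concave distortions whose number of pieces grows with the instance. It makes no claim about a fixed distortion. Problems with a hard premium budget are not covered here.

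## 5 Appendix

**Proof of Lemma 2.1** The argument applies to all survival functions $S$, whether or not $S\le S_X$. Regard $c$ as a random element of the separable Banach space $C_0[0,\infty)$, so that $\|c\|=c(0)$.

The independent uniform variable realizes every coupling of the law of $c$ with the law given by $S$. These couplings form a weakly compact set, and $(c,y)\mapsto c(y)$ is continuous and non-negative. So the infimum is attained, and $0\le\Pi\le E[c(0)]$. The Lipschitz bound follows by gluing couplings, since $|c(y)-\tilde c(y)|\le\|c-\tilde c\|$.

Let $S_k\to S$ weakly, and choose $Y_k\to Y$ almost surely with these survival functions. Glue to $(Y_k,Y)$ an optimal coupling of $c$ with whichever variable has the smaller value of $\Pi$. If $\omega_c$ is the modulus of continuity of $c$, then for $\eta>0$,

$$|\Pi(S_k)-\Pi(S)|\le E[\omega_c(\eta)]+E\big[c(0)\boldsymbol I_{\{|Y_k-Y|>\eta\}}\big].$$

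The second term tends to $0$ as $k\to\infty$, because $c(0)$ has a fixed integrable law. The first tends to $0$ as $\eta\to0$, by dominated convergence. ∎

**Proof of Lemma 2.3** 1) Let $\varphi'$ be log-concave, and take two schedules with $x\ge\tilde x$. For almost every $y<\tilde x$, the derivative of $c-\tilde c$ has the sign of

$$\tilde\xi-\xi\,\frac{\varphi'(x-y)}{\varphi'(\tilde x-y)}.$$

By log-concavity this expression decreases in $y$. On $[\tilde x,\infty)$, the difference $c-\tilde c=c$ is decreasing. So $c-\tilde c$ changes direction at most once.

2) Let $\mathcal C_\varphi$ be double crossing. Fix $\varepsilon>0$, and put

$$\delta_j=\varphi((j+1)\varepsilon)-\varphi(j\varepsilon),\qquad r_j=\delta_j/\delta_{j-1}.$$

Suppose that $(r_j)$ is not decreasing, and let $i\ge1$ be the first index with $r_{i+1}>r_i$. For $\kappa>0$ put

$$e_j=\varphi((j+1)\varepsilon)-\kappa\varphi((j\varepsilon)_+),\qquad -1\le j\le i+1.$$

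This is the value at $y=(i+1-j)\varepsilon$ of the difference of the schedules with $(x,\xi)=((i+2)\varepsilon,1)$ and $(x,\xi)=((i+1)\varepsilon,\kappa)$.

For $j\ge1$ we have $e_j-e_{j-1}=\delta_{j-1}(r_j-\kappa)$. At $\kappa=r_i$ this gives

$$e_{-1}<e_0\le\dots\le e_{i-1}=e_i<e_{i+1}.$$

For slightly larger $\kappa$ we get $\max\{e_{-1},e_i\}<\min\{e_{i-1},e_{i+1}\}$, which contradicts double crossing.

Hence the piecewise linear interpolant of $j\varepsilon\mapsto\log(\delta_j/\varepsilon)$ is concave. As $\varepsilon\to0$, it converges to $\log\varphi'$ at every continuity point. By right-continuity, $\log\varphi'$ is concave. ∎

**Proof of Lemma 3.4** All constants below depend only on $\varphi$. Let $1/\varepsilon$ and $N$ be positive integers, and write

$$\kappa=e^{\lambda\varepsilon},\qquad v_\lambda(t)=\log\varphi'(t)-\lambda t.$$

Consider the lower convex hull of the points

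$$Q_j=\Big(\sum_{i<j}\kappa^i,\ \varphi(j\varepsilon)\Big),\qquad 0\le j\le N .$$

With $\delta_j$ as in the previous proof, the segment $Q_jQ_{j+1}$ has slope

$$\sigma_j=\delta_j\kappa^{-j}=\int_0^\varepsilon e^{v_\lambda(j\varepsilon+u)}e^{\lambda u}\,du.\tag{12}$$

We use two facts about this hull.

(F1) If $Q_aQ_b$ is an edge with $a<b$ and slope $A$, then $\sigma_{b-1}\le A\le\sigma_a$.

(F2) Suppose that $v_\lambda$ is strictly decreasing on $(t_1,t_2)\subset[0,N\varepsilon]$ and that $(m+2)\varepsilon\le t_2-t_1$. By (12), no $Q_j$ with $j\varepsilon\in[t_1+\varepsilon,t_2-\varepsilon]$ is a vertex. So some edge has $a\varepsilon<t_1+\varepsilon$ and $b\varepsilon>t_2-\varepsilon$. In particular $b-a\ge m$.

Call an edge *good* if $b-a\ge m$ and $a+(r+2)(b-a)\le N$. We claim that a good edge exists for every $\lambda$ in some interval $\Lambda$, where $\Lambda$ lies in a fixed bounded set and $1/\varepsilon$, $N$ and $1/|\Lambda|$ are polynomially bounded in $m+r$.

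The claim implies the lemma. Three given points $Q_j$ are collinear for at most one $\kappa>0$, because the ratio of their two horizontal gaps is strictly monotone in $\kappa$. So at most $N^3$ values of $\kappa$ produce a collinear triple. A search through the fractions with one sufficiently large, polynomially bounded denominator therefore finds a $\kappa$ with a good edge and no collinear triple. Let $A$ be the slope of that edge and put $M=b-a$. Then $w$ is minimized on $\{0,\dots,N\}$ exactly at $a$ and $b$.

We prove the claim in three cases.

*Case 1: $\varphi$ is not convex.* Choose rationals $t_1<t_3$ such that some point of the graph of $\varphi$ between them lies strictly above their chord. By continuity, there are $\lambda_1<0$ and a non-degenerate closed interval $I\subset(t_1,t_3)$ with the following property. For every $\lambda\in\Lambda=[2\lambda_1,\lambda_1]$ and $t\in I$, the point $(\int_0^te^{\lambda u}du,\varphi(t))$ lies strictly above the chord joining the corresponding points for $t_1$ and $t_3$.

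The $Q_j$ lie on this curve, up to a horizontal scaling. Take $\varepsilon\le|I|/m$ such that $t_1/\varepsilon$ and $t_3/\varepsilon$ are integers, and take $N\varepsilon\ge t_3$. Then no vertex has $j\varepsilon\in I$. So some edge has $[a\varepsilon,b\varepsilon]\supset I$, and $b-a\ge m$. By (F1),

$$(\inf\varphi')\,e^{|\lambda_1|(b-1)\varepsilon}\le\Big(\sup_{[0,t_3]}\varphi'\Big)e^{2|\lambda_1|t_3}.$$

Thus $b\varepsilon\le C_1$ for a constant $C_1\ge t_3$. The edge is good when $N=\lceil(r+2)C_1/\varepsilon\rceil$.

*Case 2: $\varphi$ is convex, and is affine on some interval $[t_1,t_2]$ with $t_1<t_2$ but not on $[t_1,\infty)$.* Choose $t_3$ with $\varphi'(t_3)>\varphi'(t_1)$. Take $\varepsilon\le(t_2-t_1)/(m+2)$, and put

$$D=\lceil(r+2)(t_3+1)\rceil,\qquad N=D/\varepsilon,\qquad\Lambda=\Big(0,\ \frac1D\log\frac{\varphi'(t_3)}{\varphi'(t_1)}\Big).$$

For $\lambda\in\Lambda$, (F2) gives an edge with $b-a\ge m$ and $(a+1)\varepsilon<t_2$. Hence $\delta_a\le\varepsilon\varphi'(t_1)$. By (F1),

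$$\delta_{b-1}\le e^{\lambda D}\delta_a<\varepsilon\varphi'(t_3).$$

Convexity now gives $(b-1)\varepsilon<t_3$, so the edge is good.

*Case 3: $\varphi$ is convex, and every interval on which it is affine extends to $+\infty$.* On each piece, $\ell=\varphi''/\varphi'$ is a rational function. It is constant only where $\varphi$ is affine.

Let $z_0\ge0$ be the largest number such that $\log\varphi'$ is concave on $[0,z_0)$. It is finite by assumption. A final affine piece cannot begin before $z_0$, since concavity would then extend to $[0,\infty)$. So $\ell$ is strictly decreasing on $[0,z_0)$. Concavity does not extend past $z_0$, so one of the following holds.

(α) We have $z_0>0$, and either $\varphi'$ jumps upward at $z_0$ or $\ell(z_0+)>\ell(z_0-)$. Put $\lambda_0=\ell(z_0-)$.

(β) Alternative (α) fails, and $\ell$ is strictly increasing just to the right of $z_0$. Put $\lambda_0=\ell(z_0+)$.

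Write $v=v_{\lambda_0}$ and $v_*=v(z_0-)$, with $v_*=v(0)$ if $z_0=0$. There is $D>z_0$ such that $v<v_*$ on $[0,z_0)$ and $v>v_*$ on $(z_0,D]$. Zeros of a non-zero rational function have finite order. So, after reducing $D$ if necessary, there are constants $\gamma>0$ and $k\ge1$ with

$$|v(t)-v_*|\ge\gamma|t-z_0|^k,\qquad 0\le t\le D.\tag{13}$$

For small $\tau>0$, there is an interval $I=(t_1,t_2)$ of length $\gamma_1\tau\le1$, with $\gamma_1>0$ constant, on which $0<\ell-\lambda_0<\tau$. It has $z_0$ as its right end in (α) and as its left end in (β). On $I$ we have $|v-v_*|\le\tau$.

Take $\Lambda=[\lambda_0+\tau,\lambda_0+2\tau]$, $1/\varepsilon=\lceil(m+2)/|I|\rceil$ and $N=\lfloor D/\varepsilon\rfloor$. For $\lambda\in\Lambda$, applying (F2) to $I$ gives an edge with $b-a\ge m$.

By (F1) and (12), there is $u\in(0,\varepsilon)$ such that $s=a\varepsilon+u$ and $t=(b-1)\varepsilon+u$ satisfy $v_\lambda(t)\le v_\lambda(s)$. Therefore

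$$v(t)-v(s)\le2\tau D.$$

By (F2) we also have $s<t_2$ and $t>t_1$, which give $v(s)\le v_*+\tau$ and $v(t)\ge v_*-\tau$. So both $v(s)$ and $v(t)$ lie within $(1+2D)\tau$ of $v_*$. By (13), both $a\varepsilon$ and $b\varepsilon$ lie within $C_2\tau^{1/k}$ of $z_0$, for a constant $C_2$. Hence

$$\big(a+(r+2)(b-a)\big)\varepsilon\le z_0+(2r+5)C_2\tau^{1/k}.$$

The right side is at most $D$ when $\tau$ is a sufficiently small constant multiple of $(r+2)^{-k}$. The edge is then good, which proves the claim and the lemma. ∎
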